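\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Local Accuracy Parity Enforces Equalized Odds in Label-Skewed Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fair federated learning (FL) algorithms often impose their fairness constraint at each client. One of them, FFALM, constrains only accuracy parity, yet it is reported to improve equal opportunity, and mainly when the clients are heterogeneous. This paper asks why one fairness notion should control another, and shows that label skew provides a mechanism. For every allocation of the classes to the clients and almost every population, we characterize the label distributions to which local parity transfers. Under the Dirichlet split with $K$ classes and a group--label table of rank $r\ge2$, exactly $K+\lceil (K-1)/(r-1)\rceil$ clients are necessary and sufficient for local accuracy parity to force equalized odds. With that many clients, local demographic parity forces a useless classifier. Then, we prove that the worst-case equalized odds gap of a solution of the FFALM objective, measured in the constrained loss, is $\Theta(\min\{1,\alpha/\sqrt\beta\})$, where $\alpha\ge1/4$ is the Dirichlet parameter and $\beta$ is the penalty coefficient. The guarantee therefore weakens as the clients become more alike.
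\end{abstract}

\section{Introduction}
Federated learning (FL) \cite{fedavg} trains one model on data that remain with their owners. When the model makes decisions about people, it should treat sensitive groups equitably, and a convenient way to pursue this is to let each client impose a fairness constraint on its own data. The FFALM algorithm of Dunda and Song \cite{ffalm} does so with \emph{accuracy parity} (AP), which asks the groups to have the same average loss. Each client adds to its risk a multiplier term and the square of its own AP gap, and the server averages the models and the multipliers.

The experiments in \cite{ffalm} have a feature that is not discussed there. The algorithm is scored on equal opportunity, which it never constrains and which AP does not imply. Nevertheless, on CelebA it improves on FedAvg by $14$ percentage points under severe label skew, by $9$ under moderate skew, and not at all under mild skew. Heterogeneity is usually regarded as the obstacle to locally fair training, but here it appears to help. This raises a question: \emph{what does local AP enforce when the clients have different label distributions, and how strongly?}

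\subsection{Contributions}
We answer this question at the population level, for any number $K$ of classes and any number $m$ of groups. Our results are as follows.
\begin{itemize}
\item We characterize when parity at all clients implies parity under another label distribution. For almost every population, the answer is a rank condition on the allocation of classes to clients (Theorem~\ref{thm:rigid}). Equalized odds and global parity are special cases.
\item Under the Dirichlet split, we find the exact number of clients at which local AP forces equalized odds, and the sharp order of the loss when parity is only approximate (Theorem~\ref{thm:dir}). For two groups with different base rates, the number is $2K-1$. With that many clients, local demographic parity forces the prediction to be independent of the label.
\item We prove matching upper and lower bounds of order $\min\{1,\alpha/\sqrt\beta\}$ on the equalized odds gap at solutions of the FFALM objective (Theorem~\ref{thm:ffalm}). For two groups, balanced classes and many clients, we also determine the dependence on $K$ (Theorem~\ref{thm:explicit}).
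\end{itemize}

\section{Related Work}
We group the closest results by whether the data are centralized or federated, and then credit the tools that we borrow.

\subsection{Relations between fairness notions in centralized learning}
For binary labels with unequal base rates, demographic parity (DP) and equalized odds \cite{hardt} together leave no predictive signal \cite{barocas}. The authors of \cite{smola} gave a sharp approximate version of this fact. DP alone costs an error of the order of the base-rate gap \cite{zhao}. The drift of DP under label shift was bounded in \cite{chen}. Closest to our work, the authors of \cite{asiaee} considered binary labels, two groups and two prevalence regimes, under a shift model more general than ours. They showed that a classifier with DP in both regimes is uninformative or satisfies one linear relation determined by the shift. A classifier trained on both regimes can satisfy that relation. We determine, for all $K$ and $m$, when no such escape remains. The general idea that a constraint imposed in several environments yields a stronger invariance appears, for calibration, in \cite{wald}.

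\subsection{Local and global fairness in FL}
The authors of \cite{wang} showed that local fairness does not imply global fairness in general. They bounded the global gap by the local gap plus a heterogeneity coefficient, so their bound does not vanish with the local gap. For Dirichlet label skew with enough clients, we remove this additive term. In \cite{hamman}, local DP was shown to imply global DP exactly when a redundant information term vanishes. That term depends on the model, whereas our criterion involves only the allocation. The accuracy cost of local and global constraints was expressed as a convex program in \cite{hamman,duan}. To our knowledge, no earlier work derives equalized odds from local AP or determines the number of clients needed.

\subsection{Mathematical tools}
Lemma~\ref{lem:lovasz} below is a case of a theorem of Lov\'asz on subspaces cut by a generic hyperplane \cite{lovasz,raz}, which was applied to graph rigidity in \cite{yemini}. We include a short proof for completeness. Our parity equations have the same form as those of camera resectioning \cite{hartley}, and our client count for $K=4$, $r=3$ is the familiar six points. Appendix~\ref{app:explicit} uses the first terms of the orthogonal decomposition of Dirichlet functionals \cite{peccati}.

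\section{Preliminaries}
This section fixes the notation, the model of label skew and the fairness metrics, and recalls the objective of FFALM.

\subsection{Notations}
A sample consists of an input $X$, a label $Y\in\{0,\dots,K-1\}$ and a group $S\in\{0,\dots,m-1\}$, where $K,m\ge2$. The $m\times K$ matrix $P$ has entries $P_{sy}=\Pr(S=s,Y=y)$. We assume that its smallest entry $P_{\min}$ is positive, and we denote its rank by $r$. Put $\pi_{sy}=\Pr(Y=y\mid S=s)$. Then $r\ge2$ exactly when the base rates $\pi_s$ are not all equal. We write $[N]=\{1,\dots,N\}$, $\one$ for the all-ones vector in $\R^K$, $\one_y$ for the $y$-th unit vector, and $\|\cdot\|$ for the Euclidean norm.

\subsection{Label Skew}
Client $i\in[N]$ receives a fraction $a_{iy}$ of class $y$. The vectors $a_i\in\R^K$ are nonnegative and nonzero, and $\sum_ia_i=\one$. The weight and the distribution of client $i$ are
\[
p_i=\sum_{s,y}P_{sy}a_{iy},\qquad {\Pr}_i(S=s,Y=y)=\frac{P_{sy}a_{iy}}{p_i}.
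\]
All clients share the model and the law of $X$ given $(S,Y)$, which we call the \emph{feature law}.

\subsection{Group Fairness Metrics}
A model and a loss determine a \emph{table} $e\in\R^{m\times K}$, where $e_{sy}$ is the mean loss given $S=s$ and $Y=y$. Define the linear forms
\[
M_s(a)=\sum_y\pi_{sy}a_y,\qquad T_s(a)=\sum_y\pi_{sy}e_{sy}a_y .
\]
At a client with allocation $a$, group $s$ has mean loss $T_s(a)/M_s(a)$. The gap vector $\Delta(e,a)\in\R^{m-1}$ has entries
\begin{equation}
\Delta_s(e,a)=\frac{T_s(a)}{M_s(a)}-\frac{T_0(a)}{M_0(a)},\qquad s\in[m-1]. \label{eq:gap}
\end{equation}
It is unchanged if $a$ is rescaled or a constant is added to $e$. We say that $e$ has \emph{parity at $a$} if $\Delta(e,a)=0$, and \emph{local parity} if it has parity at $a_1,\dots,a_N$.

For the 0--1 loss, parity is AP. For the tables $e^{(k)}_{sy}=\Pr(\hat Y=k\mid S=s,Y=y)$, it is DP. Parity at $\one$ is global parity. The equalized odds gap is
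\[
\Delta_{EO}(e)=\max_y\|\Delta(e,\one_y)\| .
\]
For the 0--1 loss, $\Delta_{EO}=0$ is equalized odds in the sense of \cite{hardt} if $K=2$, and in the sense of \cite{duan} if $K>2$. For $m=K=2$, the equal opportunity difference is $|\Delta(e,\one_1)|$. Finally, $\osc(e)=\max_{s,y}e_{sy}-\min_{s,y}e_{sy}$. It controls all of these gaps, since $\|\Delta(e,a)\|\le\sqrt m\,\osc(e)$ for every $a$.

\subsection{The FFALM Objective}
A model $w$ outputs class probabilities $\hat p_w(\cdot\mid x)$ and has risk $L(w)=\E[-\ln\hat p_w(Y\mid X)]$. Let $e(w)$ be the table of the loss $\varphi(\hat p_w(Y\mid X))$. We allow two choices. The cross entropy $\varphi(t)=-\ln t$ is the one made in \cite{ffalm}. For $\varphi(t)=1-t$, the table $e(w)$ is the 0--1 table of the classifier that samples its prediction from $\hat p_w$. Put
\[
\bar\Delta(e)=\sum_ip_i\Delta(e,a_i),\qquad V(e)=\sum_ip_i\|\Delta(e,a_i)\|^2 ,
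\]
so that $\|\bar\Delta\|\le\sqrt V$. The weighted average of the local augmented Lagrangians is
\begin{equation}
F(w,\lambda)=L(w)+\langle\lambda,\bar\Delta(e(w))\rangle+\frac\beta2V(e(w)), \label{eq:F}
\end{equation}
where $\beta>0$. For $m=K=2$ this is the population objective of \cite{ffalm}. The primal risk is $R(w)=\sup_\lambda F(w,\lambda)$, and $R^*=\inf_wR(w)$. The model that predicts the uniform distribution has $F=\ln K$ for every $\lambda$.

\section{From Local Parity to Equalized Odds}
We begin with exact parity under an arbitrary allocation. Next, we treat approximate parity under the Dirichlet split and apply the result to FFALM. We end with explicit constants.

\subsection{Exact Parity}
The case $m=K=2$ shows the mechanism. The numerator $T_1M_0-T_0M_1$ of \eqref{eq:gap} is a quadratic form in two variables. If it vanishes at three pairwise non-proportional allocations, it vanishes identically. If $r=2$, the forms $M_0$ and $M_1$ are coprime, so $T_s=zM_s$ for one constant $z$, and all four entries of $e$ are equal. The classical conflict between DP and equalized odds \cite{barocas} is the case of the allocations $\one_0$, $\one_1$ and $\one$. In general, the role of these three clients is played by the following sets.

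\begin{definition}
For a nonempty set $B$ of clients, let
\[
\nu(B)=m\dim\spn\{a_i:i\in B\}-1 .
\]
The set $B$ is \emph{rigid} if $\nu(B)\le\sum_j\nu(B_j)$ for every partition of $B$ into nonempty sets $B_j$.
\end{definition}

\begin{thm}\label{thm:rigid}
Fix an allocation $a_1,\dots,a_N$ and a nonzero target $a\ge0$. The following hold for Lebesgue-almost every $P$.
\begin{enumerate}
\item[(a)] Every table with local parity has parity at $a$ if and only if $a\in\spn\{a_i:i\in B\}$ for some rigid set $B$.
\item[(b)] Every table with local parity is constant if and only if the allocations of some rigid set span $\R^K$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:rigid}.
\end{IEEEproof}

Thus local AP forces equalized odds exactly when each $\one_y$ lies in the span of a rigid set. It forces global AP exactly when $\one$ does. Counterexample tables correspond to actual classifiers, because after an affine rescaling any table is the 0--1 table of $\hat Y=X$ under some feature law. For $r\ge2$, define
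\[
N_r=\Bigl\lceil\frac{rK-1}{r-1}\Bigr\rceil=K+\Bigl\lceil\frac{K-1}{r-1}\Bigr\rceil .
\]

\begin{cor}\label{cor:general}
Suppose that any $K$ or fewer of the $a_i$ are linearly independent. Then the rigid sets are the singletons and the sets of at least $N_m$ clients.
\end{cor}
\begin{IEEEproof}
Let $|B|=n$. If $2\le n<N_m$, the partition into singletons has $\sum_j\nu(B_j)=n(m-1)<m\min\{n,K\}-1=\nu(B)$. Now let $n\ge N_m$, so that $\nu(B)=mK-1$. A block of at least $K$ clients contributes $mK-1$ by itself. If there is no such block, then $\sum_j\nu(B_j)=\sum_j(m|B_j|-1)\ge n(m-1)\ge mK-1$.
\end{IEEEproof}

The transition is therefore abrupt. With fewer than $N_m$ clients in general position, parity transfers to no prescribed new label distribution. With $N_m$ clients, it transfers to all of them.

\subsection{Approximate Parity}
The next results hold for every $P$ with $r\ge2$, with no exceptional set. We use the random split of \cite{niid}, which \cite{ffalm} runs with $N=10$ and $\alpha\in\{0.3,1,5\}$. A larger $\alpha$ gives more similar clients.

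\begin{assumption}[Dirichlet Split]\label{as:dir}
The vectors $(a_{1y},\dots,a_{Ny})$ are independent across $y$, with law $\mathrm{Dir}(\alpha,\dots,\alpha)$ and $\alpha\ge1/4$.
\end{assumption}

\begin{assumption}[Unequal Base Rates]\label{as:rank}
$r\ge2$.
\end{assumption}

\begin{thm}\label{thm:dir}
Let Assumptions~\ref{as:dir} and~\ref{as:rank} hold.
\begin{enumerate}
\item[(a)] If $N<N_r$, then almost surely some table has local parity and $\Delta_{EO}>0$.
\end{enumerate}
For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $P$ and $\delta$, such that for all $N\ge N_r$ and $\alpha\ge1/4$ the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(b)] Every table satisfies $\osc(e)\le C\alpha\sqrt{V(e)}$.
\item[(c)] Some table $h$ with entries in $[-1,1]$ has $\bar\Delta(h)=0$, $\sqrt{V(h)}\le C/\alpha$ and $\|\Delta(h,\one_{y^*})\|\ge c$ for some class $y^*$. If $K=2$, one can take $y^*=1$.
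\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:dir}.
\end{IEEEproof}

Since $\delta$ is arbitrary, local parity almost surely forces a constant table once $N\ge N_r$. Part (c) shows that the factor $\alpha$ in (b) cannot be improved, even if only $\Delta_{EO}$ is to be bounded. For the 0--1 loss, a constant table means that every group has the same error rate on every class. For DP, the consequence is much more severe.

\begin{cor}\label{cor:dp}
On the event of Theorem~\ref{thm:dir}(b), every classifier shared by the clients satisfies
\[
\Pr(\hat Y=Y)\le\max_y\Pr(Y=y)+C\alpha\max_k\sqrt{V(e^{(k)})}.
\]
If DP holds at every client, then $\hat Y$ is independent of $(S,Y)$.
\end{cor}
\begin{IEEEproof}
The accuracy is $\sum_{s,y}P_{sy}e^{(y)}_{sy}$, and $e^{(y)}_{sy}\le\Pr(\hat Y=y)+\osc(e^{(y)})$. Under local DP, every $e^{(k)}$ is constant.
\end{IEEEproof}

The classifier may be randomized and may use $S$. So exact local DP rules out any useful shared model, however small the difference in base rates is. Client-specific predictors, as in \cite{duan}, are then a necessity.

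\subsection{Fairness Guarantee for FFALM}
\begin{thm}\label{thm:ffalm}
Let Assumptions~\ref{as:dir} and~\ref{as:rank} hold, and let $N\ge N_r$. For each $\delta\in(0,1)$ there are $c,C>0$, depending only on $P$ and $\delta$, such that with probability at least $1-\delta$ the following hold for every $\beta>0$.
\begin{enumerate}
\item[(a)] For every feature law, $F(w,\lambda)\le\ln K$ implies
\[
\Delta_{EO}(e(w))\le C\alpha\Bigl(\frac1{\sqrt\beta}+\frac{\|\lambda\|}\beta\Bigr),
\]
and $R(w)\le\ln K$ implies
\[
\Delta_{EO}(e(w))\le C\min\{1,\alpha/\sqrt\beta\}.
\]
\item[(b)] There is a feature law, depending on the allocation and on $\beta$, with the following property when $w$ ranges over all models. Every $w$ with $R(w)\le R^*+c$ satisfies $R(w)\le\ln K$ and
\[
\Delta_{EO}(e(w))\ge c\min\{1,\alpha/\sqrt\beta\}.
\]
The same lower bound holds for the 0--1 table of $\arg\max_y\hat p_w(y\mid X)$. If $K=2$, both lower bounds hold for the gap at class $1$.
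\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:ffalm}.
\end{IEEEproof}

Part (a) needs no convexity or smoothness. It applies to any iterate whose objective value is no worse than that of the uniform predictor. In part (b), the constraint $\bar\Delta=0$ holds exactly, yet the gap has constant order whenever $\beta\le\alpha^2$. The protection therefore comes from squaring the gap at each client before averaging. To keep a given worst-case guarantee as the clients become more alike, $\beta$ must grow like $\alpha^2$.

\subsection{Explicit Constants}
The constant in Theorem~\ref{thm:dir}(b) comes from a compactness argument. For two groups, balanced classes and many clients, a direct computation is possible. Let $v_y=\Pr(S=1\mid Y=y)$, let $\bar v$ be the mean of the $v_y$, and put
\[
\kappa=\frac{\max_y(v_y-\bar v)^2}{\frac1K\sum_y(v_y-\bar v)^2}\in[1,K].
\]
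This ratio is large when the dependence between group and label is concentrated in a few classes.

\begin{thm}\label{thm:explicit}
Let Assumptions~\ref{as:dir} and~\ref{as:rank} hold, with $m=2$, $\Pr(Y=y)=1/K$ and $4v_y(1-v_y)\ge\tau>0$ for all $y$. As $N\to\infty$, $V(e)$ converges in probability to $V_\infty(e)=\E\,\Delta(e,q)^2$, where $q\in\R^K$ has law $\mathrm{Dir}(\alpha,\dots,\alpha)$. Over nonconstant tables,
\[
\sup_e\frac{\frac1K\sum_y\Delta(e,\one_y)^2}{V_\infty(e)}=\Theta\bigl((K\alpha)^2\min\{\kappa,K\alpha\}\bigr),
\]
with constants depending only on $\tau$. If $K=2$, then
\[
\tau^2\le\frac1{(2\alpha+1)(\alpha+2)}\,\sup_e\frac{\Delta(e,\one_1)^2}{V_\infty(e)}\le\tau^{-2}.
\]
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:explicit}.
\end{IEEEproof}

In this binary setting, the AP penalty with coefficient $\beta$ dominates a squared equal opportunity penalty with coefficient $\tau^2\beta/((2\alpha+1)(\alpha+2))$.

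\section{Comparison with Empirical Results}
We ran no new experiments. Table~\ref{tab} places the factor from Theorem~\ref{thm:explicit} beside the results reported in \cite{ffalm}. The factor is about $21$ times larger at $\alpha=5$ than at $\alpha=0.3$, and on both datasets the improvement has almost disappeared at $\alpha=5$. The agreement is only qualitative. Our bounds are worst-case, the experiments have ten clients, and the UTKFace results are not monotone in $\alpha$.

\begin{table}[htbp]
\centering
\caption{Reduction of the equal opportunity difference by FFALM relative to FedAvg, in percentage points, computed from \cite{ffalm}.}
\label{tab}
\begin{tabular}{lrrr}
\toprule
 & $\alpha=0.3$ & $\alpha=1$ & $\alpha=5$\\
\midrule
CelebA & $14.29$ & $8.66$ & $-0.29$\\
UTKFace & $5.25$ & $12.07$ & $0.92$\\
\midrule
$(2\alpha+1)(\alpha+2)$ & $3.68$ & $9$ & $77$\\
\bottomrule
\end{tabular}
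\end{table}

\section{Conclusion}
We showed that label skew turns local accuracy parity into equalized odds. We characterized the allocations for which this happens, found the exact number of clients under the Dirichlet split, and obtained the tight order $\min\{1,\alpha/\sqrt\beta\}$ for the FFALM objective. The results concern population quantities under pure label skew, and they make no claim about the convergence of the iterates. The upper bounds are stated in the constrained loss. With cross entropy they control class-conditional cross entropies, and with $\varphi(t)=1-t$ they control the error rates of the randomized classifier.

\appendices

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
We first compute the number of independent parity constraints. Associate with a table $e$ the matrix $U_{sy}=P_{sy}e_{sy}$. Then $e$ has parity at $a$ if and only if $Ua\in\R Pa$, and $e$ is constant if and only if $U\in\R P$. These conditions are unchanged by rescaling $P$, so we let $P$ range over all positive matrices.

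Treat the target as an extra client $a_0=a$. For nonempty $J\subseteq\{0,\dots,N\}$, define
\begin{align*}
Z_J&=\{U: Ua_i\in\R Pa_i\text{ for all }i\in J\},\\
Z_J^0&=\R P+\{U:Ua_i=0\text{ for all }i\in J\}\subseteq Z_J .
\end{align*}
The space $Z_J^0$ has codimension $\nu(J)$. Let $d(J)$ be the codimension of $Z_J$, and let $\nu^*(J)$ be the minimum of $\sum_j\nu(B_j)$ over the partitions of $J$.

\begin{lemma}[cf.\ \cite{lovasz,raz}]\label{lem:lovasz}
For almost every $P$, we have $d(J)=\nu^*(J)$ for all $J$.
\end{lemma}
\begin{IEEEproof}
Since $d\le\nu$ and $d$ is subadditive, $d\le\nu^*$. For the converse, consider the linear maps
\[
A_J(P):(U,z)\mapsto(Ua_i-z_iPa_i)_{i\in J},\qquad z\in\R^J .
\]
Outside a proper algebraic set of matrices $P$, each $A_J(P)$ attains its maximal rank over $P$, so its rank is locally constant. Fix such a $P$ and use induction on $|J|$.

If $z$ is constant for every $(U,z)$ in the kernel, then $Z_J=Z_J^0$ and $d(J)=\nu(J)\ge\nu^*(J)$. This covers $|J|=1$. Otherwise, fix a kernel element $(U,z)$ with nonconstant $z$, and define
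\[
\Omega_J=\Bigl\{(\omega_i)\in(\R^m)^J:\ \omega_i\perp Pa_i,\ \sum_{i\in J}\omega_ia_i^\top=0\Bigr\}.
\]
The orthogonal complement of $Z_J$ consists of the sums $\sum_i\omega_ia_i^\top$ with $\omega_i\perp Pa_i$. Hence
\begin{equation}
d(J)=(m-1)|J|-\dim\Omega_J. \label{eq:stress}
\end{equation}

Let $H$ be any $m\times K$ matrix. Because the rank is locally constant, $(U,z)$ extends to a differentiable curve $(U(t),z(t))$ in the kernel of $A_J(P+tH)$. Differentiating at $t=0$ gives
\[
\dot Ua_i=\dot z_iPa_i+z_iHa_i .
\]
For $\omega\in\Omega_J$, take the inner product with $\omega_i$ and sum over $i$. This gives $\sum_iz_i\omega_i^\top Ha_i=0$. As $H$ is arbitrary, $(z_i\omega_i)_i\in\Omega_J$.

Thus $\Omega_J$ is invariant under multiplication by $z$, and hence by every polynomial in $z$. These include the indicators of the level sets $B_j$ of $z$, so $\Omega_J=\bigoplus_j\Omega_{B_j}$. The $B_j$ are proper subsets of $J$. By \eqref{eq:stress} and induction, $d(J)=\sum_jd(B_j)=\sum_j\nu^*(B_j)\ge\nu^*(J)$.
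\end{IEEEproof}

We now prove Theorem~\ref{thm:rigid}. If $B$ is rigid, Lemma~\ref{lem:lovasz} gives $d(B)=\nu(B)$, so $Z_B=Z_B^0$. Every $U\in Z_B$ then agrees with a multiple of $P$ on $\spn\{a_i:i\in B\}$. This proves sufficiency in (a) and (b).

Suppose that local parity implies parity at $a$. Then $\nu^*([N]\cup\{0\})=\nu^*([N])$. Take a minimizing partition of $[N]\cup\{0\}$, and let $B\cup\{0\}$ be the block containing $0$, with $B\subseteq[N]$. If $B$ is empty, or if $a$ lies outside the span of its allocations, deleting $0$ lowers the sum by at least $m-1\ge1$. This is impossible. So $a$ lies in that span, and deleting $0$ leaves a minimizing partition of $[N]$. Every block of a minimizing partition is rigid, which proves (a).

If local parity forces a constant table, then $mK-1=\nu^*([N])\le\nu([N])\le mK-1$. So $[N]$ is rigid and its allocations span $\R^K$, which proves (b).\hfill\IEEEQED

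\section{Proof of Theorem~\ref{thm:dir}}\label{app:dir}
We first choose coordinates that separate the scales of the problem, and then prove two lemmas. Put $n=N_r$, $\epsilon=\alpha^{-1/2}\in(0,2]$ and
\[
x_i=Na_i=\one+\epsilon\xi_i .
\]
We use the representation $a_{iy}=G_{iy}/\sum_jG_{jy}$ with independent $\mathrm{Gamma}(\alpha,1)$ variables $G_{iy}$. The sums $\sum_jG_{jy}$ are independent of the allocation.

Let $\ell_s=M_s-M_0$. Since $M_s(\one)=1$ for every $s$, the linear map $\ell=(\ell_1,\dots,\ell_{m-1})$ vanishes at $\one$ and has rank $r-1$. Subtract a constant from $e$ so that $T_0(\one)=0$, and write
\[
T_0=\zeta,\qquad T_s-T_0=b_sM_0+u_s\quad(s\in[m-1]),
\]
where $b_s\in\R$ and the linear forms $u_s,\zeta$ vanish at $\one$. The map $e\mapsto(b,u,\zeta)$ is a linear isomorphism on these normalized tables, and it depends only on $P$. The numerator $Q_s=T_sM_0-T_0M_s$ of \eqref{eq:gap} at $x=\one+\epsilon\xi$ is
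\begin{equation}
Q_s(x)=b_sM_0(x)^2+\epsilon M_0(x)u_s(\xi)-\epsilon^2\zeta(\xi)\ell_s(\xi). \label{eq:scales}
\end{equation}
With $\gamma_i=1+\epsilon M_0(\xi_i)$, define the linear map
\[
\Phi_{\epsilon,\xi}(b,u,\zeta)=\bigl(\gamma_i^2b+\gamma_iu(\xi_i)-\zeta(\xi_i)\ell(\xi_i)\bigr)_{i\in[n]} .
\]
Let $\sigma(\epsilon,\xi)$ be the minimum of $\|\Phi_{\epsilon,\xi}(\cdot)\|$ on the unit sphere. It is continuous in $(\epsilon,\xi)$, including at $\epsilon=0$.

\begin{lemma}\label{lem:design}
There are $\xi_1,\dots,\xi_n$ with $\sum_i\xi_i=0$ such that $\Phi_{\epsilon,\xi}$ is injective for every $\epsilon\ge0$.
\end{lemma}
\begin{IEEEproof}
We choose all points in $W=\ker M_0$, so that $\gamma_i=1$. Since $\R^K=W\oplus\R\one$, the forms $u_s,\zeta$ are determined by their restrictions to $W$, and $\ell$ has rank $r-1$ on $W$.

Split $[K-1]$ into $n-K$ nonempty blocks of size at most $r-1$. For a generic basis $f_1,\dots,f_{K-1}$ of $W$, the vectors $\ell(f_j)$ within each block are linearly independent. Take the $n$ points $0$, $f_1,\dots,f_{K-1}$, and $f_J=2\sum_{j\in J}f_j$ for each block $J$.

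Suppose that $b+u(\xi)-\zeta(\xi)\ell(\xi)$ vanishes at these points. The first $K$ points give $b=0$ and $u(f_j)=\zeta(f_j)\ell(f_j)$. The point $f_J$ then gives
\[
\sum_{j\in J}\bigl(\zeta(f_j)-\zeta(f_J)\bigr)\ell(f_j)=0 .
\]
So $\zeta(f_j)=\zeta(f_J)$ for $j\in J$, and $\zeta(f_J)=2|J|\zeta(f_J)$. It follows that $\zeta=0$ and then $u=0$.

Translating $\xi$ by a vector of $W$ preserves the form $b+u(\xi)-\zeta(\xi)\ell(\xi)$ and acts bijectively on $(b,u,\zeta)$. We may therefore translate the points so that their sum is zero.
\end{IEEEproof}

\begin{lemma}\label{lem:tight}
For each $\delta>0$ there is $c_0>0$, depending only on $P$ and $\delta$, such that $\Pr(\sigma(\epsilon,\xi_1,\dots,\xi_n)\le c_0)\le\delta$ for all $N\ge n$ and $\alpha\ge1/4$.
\end{lemma}
\begin{IEEEproof}
Otherwise there is a sequence $(N_k,\alpha_k)$ with $\Pr(\sigma\le1/k)>\delta$. Pass to a subsequence on which $\epsilon_k\to\epsilon_\infty\in[0,2]$ and $N_k$ is constant or tends to infinity. Put $g_{iy}=(G_{iy}-\alpha)/\sqrt\alpha$ and $\bar g_y=\frac1N\sum_ig_{iy}$. Then
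\[
\xi_{iy}=\frac{g_{iy}-\bar g_y}{1+\epsilon\bar g_y}.
\]
The $g_{iy}$ converge in law to independent standardized gamma variables if $\epsilon_\infty>0$, and to independent standard normal variables if $\epsilon_\infty=0$.

If $N_k\to\infty$, then $\bar g_y\to0$ in probability, because it is centered with variance $1/N_k$. So $(\xi_1,\dots,\xi_n)$ converges to a law with a density. If $N_k=N$ is constant, then $(\xi_1,\dots,\xi_N)$ converges to a rescaled Dirichlet law or a Gaussian law, with a density on $\{\sum_{i\le N}\xi_i=0\}$. In all cases, the limit law of $(\xi_1,\dots,\xi_n)$ has a density on $(\R^K)^n$ or, when $N=n$, on $\{\sum_{i\le n}\xi_i=0\}$.

By Lemma~\ref{lem:design}, the polynomial $\xi\mapsto\det(\Phi_{\epsilon_\infty,\xi}^\top\Phi_{\epsilon_\infty,\xi})$ is not identically zero on either space. Hence $\sigma$ converges in law to an almost surely positive variable. This contradicts $\Pr(\sigma\le1/k)>\delta$.
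\end{IEEEproof}

We now prove the three parts. Parts (b) and (c) are each shown with probability $1-\delta$, and halving $\delta$ gives the joint statement.

\emph{Part (a).} If $N<K$, take a nonzero vector $z$ orthogonal to every $a_i$. Put $e_{0y}=z_y/\pi_{0y}$ and $e_{sy}=0$ for $s\ge1$. This table has local parity and $\Delta_{EO}>0$.

Let $K\le N<N_r$, and use the matrices $U$ of Appendix~\ref{app:rigid}. Those whose columns lie in the column space of $P$ form a space of dimension $rK$. Each client imposes at most $r-1$ linear conditions on this space, and $N(r-1)\le rK-2$. So some nonconstant table has local parity. It remains to show that, almost surely, a table with local parity and $\Delta_{EO}=0$ is constant.

A table with $\Delta_{EO}=0$ has the form $e_{sy}=g_y$. Fix $s$ with $\pi_s\ne\pi_0$, so that $y\mapsto\pi_{sy}/\pi_{0y}$ is nonconstant. If $g$ is also nonconstant, there are classes $y,y'$ on which both functions differ. Then $\Delta_s(e,\one_y+\one_{y'})\ne0$, so $Q_s$ is a nonzero polynomial. Let $E_j$ be the space of vectors $g$ with parity at $a_1,\dots,a_j$, where $E_0=\R^K$. For $j<N$, the vector $a_j$ has a conditional density given $a_1,\dots,a_{j-1}$. Hence $\dim E_j\le\max\{1,\dim E_{j-1}-1\}$ almost surely. Since $K-1<N$, the space $E_{K-1}$ contains only constants.

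\emph{Part (b).} Form $\lfloor N/n\rfloor\ge N/(2n)$ disjoint batches of $n$ clients. Take $c_0$ from Lemma~\ref{lem:tight} with $\delta/4$ in place of $\delta$, and put $D=4nK/\delta$. Call a batch good if it has $\sigma>c_0$ and all its members have $\|x_i\|_1\le D$. The clients are exchangeable and $\E\|x_i\|_1=K$, so each batch is bad with probability at most $\delta/2$. By Markov's inequality, at least half of the batches are good with probability at least $1-\delta$.

We have $p_i\ge P_{\min}\|x_i\|_1/N$ and $M_s(x_i)\le\|x_i\|_1$. Therefore
\[
p_i\|\Delta(e,a_i)\|^2\ge\frac{P_{\min}}{N\|x_i\|_1^3}\sum_sQ_s(x_i)^2 .
\]
By \eqref{eq:scales}, the values $Q_s(x_i)$ within a batch form the vector $\Phi_{\epsilon,\xi}(b,\epsilon u,\epsilon^2\zeta)$. Summing over the good batches gives
\[
V(e)\ge\frac{P_{\min}c_0^2}{4nD^3}\,\|(b,\epsilon u,\epsilon^2\zeta)\|^2 .
\]
Since $\epsilon\le2$, the last norm is at least $\|(b,u,\zeta)\|/(4\alpha)$. Finally, $\osc(e)$ is at most $\|(b,u,\zeta)\|$ times a constant depending only on $P$.

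\emph{Part (c).} Choose $s^*,y^*$ with $\pi_{s^*y^*}\ne\pi_{0y^*}$, and a class $y'\ne y^*$. If $K=2$, either class can serve as $y^*$. Define $h^1_{sy^*}=1/\pi_{sy^*}$ and $h^1_{sy'}=-1/\pi_{sy'}$ for all $s$, with all other entries zero. Then $T_s(x)=x_{y^*}-x_{y'}$ for every $s$, so
\[
\Delta_s(h^1,x)=-\frac{(x_{y^*}-x_{y'})\,\ell_s(x)}{M_0(x)M_s(x)} .
\]
Let $t_i=\|x_i-\one\|_\infty$, so that $Np_i\le1+t_i$. If $t_i\le1/2$, then $|\Delta_s(h^1,x_i)|\le16t_i^2$. In every case it is at most $\osc(h^1)$. Hence $Np_i\|\Delta(h^1,a_i)\|^2\le C_Pt_i^4$ for a constant $C_P$ depending only on $P$. Since $x_{iy}=\E[G_{iy}/\alpha\mid a_1,\dots,a_N]$, Jensen's inequality gives
\[
\E(x_{iy}-1)^4\le\frac3{\alpha^2}+\frac6{\alpha^3}\le\frac{27}{\alpha^2}.
\]
By Markov's inequality, $\sqrt{V(h^1)}\le C_1/\alpha$ with probability at least $1-\delta$, where $C_1^2=27KC_P/\delta$.

For a table $h$, let $\tilde h$ be obtained by subtracting $\bar\Delta_s(h)$ from row $s$, for each $s\ge1$. Then $\Delta(\tilde h,a)=\Delta(h,a)-\bar\Delta(h)$. Consequently $\bar\Delta(\tilde h)=0$ and $V(\tilde h)\le V(h)$. Put $d_0=|\Delta_{s^*}(h^1,\one_{y^*})|>0$.

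If $\alpha\ge2C_1/d_0$, then $\|\bar\Delta(h^1)\|\le d_0/2$, so $\tilde h^1$ has a gap of at least $d_0/2$ at $\one_{y^*}$. If $\alpha<2C_1/d_0$, let $h^2$ be the indicator of the cell $(s^*,y^*)$. Then $\sqrt{V(h^2)}\le1\le2C_1/(d_0\alpha)$ and
\[
\Delta_{s^*}(\tilde h^2,\one_{y^*})=\sum_ip_i{\Pr}_i(Y\ne y^*\mid S=s^*)\ge P_{\min}.
\]
The entries of $\tilde h^1$ and $\tilde h^2$ are bounded in terms of $P$. Rescaling the appropriate table proves (c).\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:ffalm}}\label{app:ffalm}
We work on the event of Theorem~\ref{thm:dir}(b) and (c), and we write $c_2,C_2$ for the constants there.

\emph{Part (a).} Since $L\ge0$ and $\|\bar\Delta\|\le\sqrt V$, the inequality $F(w,\lambda)\le\ln K$ gives $\frac\beta2V\le\ln K+\|\lambda\|\sqrt V$. Hence
\[
\sqrt V\le\sqrt{\frac{2\ln K}\beta}+\frac{2\|\lambda\|}\beta ,
\]
and the first bound follows from Theorem~\ref{thm:dir}(b). If $R(w)\le\ln K$, we may take $\lambda=0$. In that case $L(w)\le\ln K$ as well. As $0\le\varphi(t)\le-\ln t$, the entries of $e(w)$ lie in $[0,\ln K/P_{\min}]$. This gives the second bound.

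\emph{Part (b).} Take $h$ and $y^*$ from Theorem~\ref{thm:dir}(c). Put $t=\min\{1,\alpha/(C_2\sqrt\beta)\}$, so that $\beta t^2V(h)\le1$. Define
\[
\psi(\eta)=-\ln(1-\eta)+2\eta\ln\frac K\eta+\frac{\eta^2}2\ln^2\frac K\eta .
\]
Since $\psi(\eta)\to0$ as $\eta\to0$, we can fix $\eta\in(0,1/4]$, depending only on $P$, such that
\begin{equation}
\psi(\eta)+\eta\le\tfrac12P_{\min}\ln\tfrac43<\ln K. \label{eq:eta}
\end{equation}
Let $X$ be a noisy copy of the label. Given $S=s$ and $Y=y$, it differs from $y$ with probability $\eta(1+th_{sy})\in[0,2\eta]$, and it is then uniform on the other classes.

Consider the model $w^\circ$ that gives probability $1-\eta$ to class $x$ and $\eta/(K-1)$ to each other class. Its table is a constant plus $\chi\eta th$, where
\[
\chi=\varphi\Bigl(\frac\eta{K-1}\Bigr)-\varphi(1-\eta)\in\Bigl[0,\ln\frac K\eta\Bigr].
\]
So $\bar\Delta(e(w^\circ))=0$. The first two terms of $\psi$ bound $L(w^\circ)$, and the third bounds the penalty in \eqref{eq:F}. Thus $R^*\le\psi(\eta)$.

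Let $R(w)\le R^*+\eta$. By \eqref{eq:eta}, $L(w)\le R(w)\le\frac12P_{\min}\ln\frac43$. Since $\Pr(X=Y=y)\ge P_{\min}/2$, we get $\hat p_w(y\mid y)\ge3/4$ for all $y$, and so $\hat p_w(y\mid x)\le1/4$ for $x\ne y$. The most likely class is therefore $X$. Its 0--1 table has gap $\eta t\Delta(h,\one_{y^*})$ at $\one_{y^*}$, which has norm at least $c_2\eta t$. The gap of $e(w)$ at $\one_{y^*}$ is the same vector multiplied by
\[
\frac1{K-1}\sum_{x\ne y^*}\varphi(\hat p_w(y^*\mid x))-\varphi(\hat p_w(y^*\mid y^*)).
\]
This factor is at least $\varphi(1/4)-\varphi(3/4)\ge1/2$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}
The proof rests on an exact second-moment identity. Put $\theta=K\alpha\ge1/2$. For $f\in\R^K$, write $\overline f=\frac1K\sum_yf_y$. Products of vectors are taken entrywise.

\begin{lemma}\label{lem:chaos}
Let $f,g,k\in\R^K$ with $\overline f=\overline g=0$. Put $\rho=\overline{fg}$, $J=\overline{f^2g^2}$ and
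\[
d=k+\frac\theta{\theta+1}\rho+\frac\theta{\theta+2}(fg-\rho).
\]
Then $H(q)=\langle q,k+fg\rangle-\langle q,f\rangle\langle q,g\rangle$ satisfies
\[
\E H^2=\overline d^{\,2}+\frac{\overline{d^2}-\overline d^{\,2}}{\theta+1}+\frac{\theta\,\Sigma}{(\theta+1)(\theta+2)(\theta+3)},
\]
where
\[
\Sigma=\overline{f^2}\;\overline{g^2}+\frac{\theta+3}{\theta+1}\rho^2+\frac2{\theta+2}(J-\rho^2).
\]
\end{lemma}
\begin{IEEEproof}
Write $q=G/\|G\|_1$ with independent $\mathrm{Gamma}(\alpha,1)$ coordinates. The sum $\|G\|_1$ is $\mathrm{Gamma}(\theta,1)$ and independent of $q$. The joint cumulant of $\langle G,f_1\rangle,\dots,\langle G,f_j\rangle$ is $(j-1)!\,\theta\,\overline{f_1\cdots f_j}$. Put $\Pi=\langle q,f\rangle\langle q,g\rangle$. For vectors $z,z'$ of mean zero, it follows that
\begin{align*}
\E\langle q,z\rangle\langle q,z'\rangle&=\frac{\overline{zz'}}{\theta+1},\\
\E\,\Pi\langle q,z\rangle&=\frac{2\,\overline{fgz}}{(\theta+1)(\theta+2)},\\
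\E\,\Pi^2&=\frac{6J+\theta(\overline{f^2}\;\overline{g^2}+2\rho^2)}{(\theta+1)(\theta+2)(\theta+3)} .
\end{align*}
By the first two formulas,
\[
\Pi_2=\Pi-\frac\rho{\theta+1}-\frac2{\theta+2}\langle q,fg-\rho\rangle
\]
is orthogonal to all affine functions of $q$. Hence
\begin{align*}
\E\,\Pi_2^2&=\E\,\Pi^2-\frac{\rho^2}{(\theta+1)^2}-\frac{4(J-\rho^2)}{(\theta+1)(\theta+2)^2}\\
&=\frac{\theta\,\Sigma}{(\theta+1)(\theta+2)(\theta+3)} .
\end{align*}
Since $H=\langle q,d\rangle-\Pi_2$, the claim follows.
\end{IEEEproof}

We now prove Theorem~\ref{thm:explicit}. In the notation of Appendix~\ref{app:dir},
\[
V(e)=\frac1{NK}\sum_i\|x_i\|_1\Delta(e,x_i)^2,\qquad x_{iy}=\frac{G_{iy}}{\frac1N\sum_jG_{jy}} .
\]
The function $x\mapsto\|x\|_1\Delta(e,x)^2$ is homogeneous of degree one and smooth on the simplex, so it is Lipschitz on the nonnegative orthant. By the law of large numbers, $V(e)$ converges to $\E[\|G\|_1\Delta(e,G)^2]/\theta=V_\infty(e)$.

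Put $f_y=v_y-\bar v$ and $k_y=v_y(1-v_y)(e_{1y}-e_{0y})$. Let $g_y=v_ye_{1y}+(1-v_y)e_{0y}$, and subtract a constant from $e$ so that $\overline g=0$. Every pair $(k,g)$ with $\overline g=0$ arises from a table. A client with allocation $q$ has label law $q$. By the law of total covariance, the covariance of $S$ and the loss at this client is $H(q)$. Thus
\[
H(q)=\langle q,v\rangle(1-\langle q,v\rangle)\,\Delta(e,q),\qquad H(\one_y)=k_y .
\]
The factor in front of $\Delta$ lies in $[\tau/4,1/4]$. So the two ratios in the theorem are within a factor $\tau^{\pm2}$ of $\overline{k^2}/\E H^2$ and $k_1^2/\E H^2$, respectively.

For the upper bound, note that $J\le\kappa\,\overline{f^2}\;\overline{g^2}$. This gives $\Sigma\ge(\frac1\kappa+\frac2{\theta+2})J$. Lemma~\ref{lem:chaos} then yields
\[
\overline{d^2}\le(\theta+1)\E H^2,\qquad J\le\mathcal O(\theta^2\min\{\kappa,\theta\})\,\E H^2 .
\]
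The definition of $d$ gives $\overline{k^2}\le2\overline{d^2}+2J$, and the upper bound follows.

For the lower bound, choose $y^*$ maximizing $|f_y|$, take $g=\one_{y^*}-\one/K$, and choose $k$ so that $d=0$. Then $\overline{k^2}\ge(\frac\theta{\theta+2})^2J$ and $J\ge\frac\kappa2\,\overline{f^2}\;\overline{g^2}$. Since $\rho^2\le\overline{f^2}\;\overline{g^2}$, we get $\Sigma\le(\frac8\kappa+\frac2{\theta+2})J$. Therefore
\[
\frac{\overline{k^2}}{\E H^2}\ge\frac{\theta(\theta+1)}{10}\min\{\kappa,\theta+2\}.
\]

Finally, let $K=2$. Then $fg$ is the constant $\rho$, and $J=\overline{f^2}\;\overline{g^2}=\rho^2$. Put $z_1=\overline d$, $z_2=d_1-\overline d$ and $z_3=-\theta\rho/(\theta+1)$. These three numbers range freely as the table varies. We have $k_1=z_1+z_2+z_3$ and
\[
\E H^2=z_1^2+\frac{z_2^2}{\theta+1}+\frac{2z_3^2}{\theta(\theta+3)} .
\]
By the Cauchy--Schwarz inequality and its equality case,
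\[
\sup_e\frac{k_1^2}{\E H^2}=1+(\theta+1)+\frac{\theta(\theta+3)}2=(2\alpha+1)(\alpha+2).
\]
\hfill\IEEEQED

\end{document}
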